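\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mR}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title[Noise makes feature unlearning universal]{Noise Makes Feature Unlearning Universal:\\ Wide Neural Networks without Weight Decay\\ Return to the Kernel Predictor}
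\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feature unlearning is the loss of learned first-layer structure during long training. It has been derived for particular teachers and initializations, by dynamical mean-field theory or under a fast-slow ansatz. We prove that it is the general long-time behavior of infinitely wide two-layer networks with a normalized first layer, once Gaussian noise of any fixed strength is added to stochastic gradient descent. The data distribution, the smooth convex loss and the initialization are arbitrary, up to moment conditions. If the weight decay is zero or tends to zero, the loss tends to its infimum while the first layer returns to its untrained law in relative entropy. If the weight decay stays positive, features persist. For centered neurons on a finite sample we find the exact rate and the final predictor: the minimum-norm interpolant, or the maximum-margin classifier, of the \emph{untrained} random-feature kernel. For a single-index teacher in dimension $d$ with $d\ll n\ll d^3$ noiseless samples, the test error first falls almost to zero, and the network then loses essentially all of its advantage over linear predictors. A time-averaged form of unlearning holds for every block of a deep residual network. The proofs use no ansatz. They rest on an entropy identity relative to the heat kernel and on a reflection inequality that does not depend on the loss landscape.
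\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background.}
Wide networks in the mean-field scaling outperform kernel methods because their first layer moves toward the directions that matter for the data. Two recent works show that this movement can be reversed. \citet{MU} used non-rigorous dynamical mean-field theory to predict that gradient flow on a finite sample forgets the teacher direction when it begins to overfit, at times proportional to the width. \citet{INI} found a reversal at infinite width, for one-pass stochastic gradient descent (SGD) on a single-index teacher. Starting from equal second-layer weights, they reduce training to an equation for an alignment $R$ and a second-layer scale $a$. Under a fast-slow ansatz and conditions on the Hermite coefficients, they show that $a\to\infty$ and $R\to0$ while $aR$ converges. For other coefficients and initial scales, their trajectories keep the features.

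\textbf{Motivation.}
\citet{INI} suggest that unlearning is a generic consequence of multiple time scales, and they ask whether it occurs under stochastic training. Their limit equation is deterministic, however, and it unlearns only for certain teachers. Moreover, the network that unlearns in their theorem has not first fitted the nonlinear part of the teacher, and its test loss keeps decreasing. We therefore ask two questions. Is there a condition for unlearning that does not depend on the teacher or the initialization? Can a network that has already solved its task forget the solution?

\textbf{Approach.}
We keep the architecture of \citet{INI} and add Gaussian noise of temperature $T>0$ to the updates, as in noisy SGD \citep{MMN}. Unlike the sampling noise of the batch, this noise survives the infinite-width limit. It makes the second layer spread slowly, while the first layer relaxes quickly. A larger second layer needs less alignment to represent the same function, and the noise erases whatever alignment is not needed.

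The obstacle to a proof is that the potential seen by a neuron is proportional to its output weight. Its wells may therefore deepen like $\sqrt t$. The first layer is in effect cooled much faster than simulated annealing allows, and it could stay trapped forever. In particular, the uniform log-Sobolev inequality used in the theory of mean-field Langevin dynamics is not available.

\textbf{Results and implications.}
We show that such trapping never happens. For every $T>0$, the choice between keeping and losing features is made by the weight decay alone. When the weight decay vanishes, feature learning is a transient, and the implicit bias of training is that of a kernel method with random first-layer weights.

\textbf{Key novelty.}
Our contributions are the following.
\begin{itemize}
\item \emph{A dichotomy for all tasks} (Theorem \ref{thm:main}). The first layer returns to the uniform law if and only if the weight decay tends to zero.
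\item \emph{The scaling law and the final predictor} (Theorem \ref{thm:scaling}, Corollary \ref{cor:bias}). The network tracks the ridge path of the untrained kernel. This gives the rate of unlearning with its exact constant.
\item \emph{Forgetting a solved task} (Theorem \ref{thm:forget}). A network that has generalized from $O(d)$ samples ends essentially no better than a linear predictor, although its training loss tends to zero.
\item \emph{Depth} (Theorem \ref{thm:deep}). Every block of a residual network unlearns, outside a set of times of finite logarithmic measure. Convexity is not needed.
\item \emph{A reflection inequality} (Proposition \ref{prop:reflection}). Neurons with output weights $a$ and $-a$ see opposite potentials, so the landscape cancels from the geometric mean of their densities. This replaces the log-Sobolev inequality.
\end{itemize}

\subsection{Notation}
Let $\Sp$ be the unit sphere of $\R^d$, $d\ge2$, and let $\nu$ be its uniform probability measure. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_p$ for the norm of $L^p(\nu)$. The symbols $\nabla$ and $\Delta$ denote the gradient and the Laplacian on $\Sp$. Laws on $\R\times\Sp$ are identified with their densities with respect to $da\,d\nu$. We write $\KL$ for relative entropy and $\|\cdot\|_{\rm TV}$ for the $L^1$ norm of a signed measure. Constants $c,C>0$ may change from line to line and never depend on time.

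\section{Setup}

\subsection{Supervised learning with noisy SGD}
Let $P$ be a distribution of pairs $(x,y)$, and let $\mL(f)=\Ep_P[\ell(f(x),y)]$. Taking $P$ to be the population gives one-pass training. Taking $P$ to be an empirical distribution gives training on a fixed sample. The student is
\[
f(x)=\frac1m\sum_{i=1}^m a_i\,\phi(w_i,x),\qquad (a_i,w_i)\in\R\times\Sp,
\]
and the main example of a neuron is $\phi(w,x)=\sigma(\langle w,x\rangle)$.

The pairs $(a_i^0,w_i^0)$ are drawn independently from a law $\rho_0$. At step $k$ we draw a batch of independent samples from $P$. Let $\widehat\Psi_k(w)$ be the batch average of $-\ell'(f^k(x),y)\phi(w,x)$, where $f^k$ is the current network and $\ell'$ is the derivative in the first argument. With step size $\eta$, temperature $T>0$ and weight decay $\lambda_t\ge0$, the update is
\begin{equation}\label{eq:sgd}
\begin{aligned}
a_i^{k+1}&=a_i^k+\eta\big(\widehat\Psi_k(w_i^k)-\lambda_{k\eta}a_i^k\big)+\sqrt{2T\eta}\,\zeta_i^k,\\
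\widetilde w_i^{k+1}&=w_i^k+\eta\,a_i^k\nabla\widehat\Psi_k(w_i^k)+\sqrt{2T\eta}\,\xi_i^k,
\qquad w_i^{k+1}=\widetilde w_i^{k+1}/|\widetilde w_i^{k+1}|.
\end{aligned}
\end{equation}
Here $\zeta_i^k\in\R$ and $\xi_i^k\in\R^d$ are independent standard Gaussians. For $T=\lambda=0$ this is the normalized SGD of \citet{INI}, with $\eta$ equal to their learning rate divided by $m$. The only difference is the radial part of the gradient, which the normalization removes to first order.

\subsection{Conditions}
The first three assumptions are in force for all results on two-layer networks.

\begin{assumption}[Smooth neuron]\label{ass:neuron}
For every $x$ we have $\phi(\cdot,x)\in C^3(\Sp)$, and $\|\phi(\cdot,x)\|_{C^3}$ has moments of all orders under $P$.
\end{assumption}

\begin{assumption}[Smooth convex loss]\label{ass:loss}
The function $\ell(\cdot,y)$ is nonnegative and convex, and its derivative is Lipschitz uniformly in $y$. The variable $\ell(0,y)$ has moments of all orders under $P$.
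\end{assumption}

These cover the square and logistic losses, with finite or Gaussian data, and smooth activations with polynomially bounded derivatives. No teacher model is assumed.

\begin{assumption}[Initialization and weight decay]\label{ass:init}
Under $\rho_0$, the variable $a$ is sub-Gaussian. The schedule $t\mapsto\lambda_t$ is Lipschitz and nonincreasing, with limit $\lambda_\infty\ge0$.
\end{assumption}

Thus $\rho_0$ may be symmetric, Gaussian, or the law of a network that has already been trained. The schedule $\lambda\equiv0$ is allowed.

For $\beta\in L^2(\nu)$, define the random-feature predictor, its kernel and its best loss by
\[
f_\beta(x)=\nu\big(\beta\,\phi(\cdot,x)\big),\qquad
K(x,x')=\nu\big(\phi(\cdot,x)\phi(\cdot,x')\big),\qquad
\mL_\star=\inf_{\beta\text{ bounded}}\mL(f_\beta).
\]
The map $w\mapsto\phi(w,\cdot)$ is continuous into $L^2(P)$. Hence $\mL_\star$ is also the infimum of $\mL$ over networks of all widths.

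\begin{assumption}[Centered neuron and nontrivial task]\label{ass:center}
For every $x$ we have $\nu(\phi(\cdot,x))=0$. Moreover, $\mL_\star<\mL(0)$.
\end{assumption}

Centering holds for every odd activation, and for any other activation after its mean over $w$ is subtracted. It plays the role of the vanishing constant Hermite coefficient in \citet{INI}.

\begin{assumption}[Finite rank]\label{ass:rank}
The space $\mV=\{w\mapsto\Ep_P[u\,\phi(w,x)]:u\in L^2(P)\}$ is finite-dimensional.
\end{assumption}

This holds for every finite sample. It also holds for every $P$ if the activation is a polynomial. The proof of unlearning itself needs neither Assumption \ref{ass:center} nor Assumption \ref{ass:rank}.

\section{Preparation: Reduction to mean-field dynamics}\label{sec:reduction}

At infinite width, training is described by the law $\rho_t$ of one neuron.

\begin{tcolorbox}[boxrule=0mm]
\textbf{Mean-field dynamics}: Let $B$ and $W$ be independent Brownian motions on $\R$ and $\Sp$, and let $(a_0,w_0)\sim\rho_0$. The neuron evolves by
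\begin{equation}\label{eq:mf}
\begin{aligned}
da_t&=\big(\Psi_t(w_t)-\lambda_ta_t\big)\,dt+\sqrt{2T}\,dB_t,\\
dw_t&=a_t\nabla\Psi_t(w_t)\,dt+\sqrt{2T}\,dW_t,
\end{aligned}
\end{equation}
where $f_t(x)=\Ep[a_t\phi(w_t,x)]$ and $\Psi_t(w)=-\Ep_P[\ell'(f_t(x),y)\phi(w,x)]$.
\end{tcolorbox}

\begin{proposition}[Validation]\label{prop:valid}
Equation \eqref{eq:mf} has a unique global solution. For $t>0$ its law has a positive density, which is $C^1$ in $t$ and $C^2$ in $(a,w)$. Let $m\to\infty$ and $\eta\to0$ in \eqref{eq:sgd}, with any batch size. Then for each $t$ and each continuous $u$ with $|u|\le C(1+a^2)$,
\[
\frac1m\sum_{i=1}^m u\big(a_i^{\lfloor t/\eta\rfloor},w_i^{\lfloor t/\eta\rfloor}\big)\to\int u\,d\rho_t\quad\text{in probability}.
\]
\end{proposition}

The proof is standard and is given in Appendix \ref{sec:proof_valid}. From now on, $\Ep$ denotes expectation under $\rho_t$, and we often omit the index $t$.

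\section{Feature unlearning as slow diffusion}\label{sec:mechanism}

\subsection{Feature information and critical manifold}
Let $p_t$ and $\mu_t$ be the laws of $a_t$ and $w_t$. Let $\rho_{t,a}$ be the law of $w_t$ given $a_t=a$.

\begin{definition}[Complete feature unlearning]
The \emph{feature information} of the network is
\[
\mI_t=\KL(\rho_t\,\|\,p_t\otimes\nu)=\int\KL(\rho_{t,a}\,\|\,\nu)\,p_t(da).
\]
The network \emph{unlearns completely} if $\mI_t\to0$ as $t\to\infty$.
\end{definition}

Complete unlearning implies that the alignment $\Ep\langle w_t,w_\star\rangle$ tends to zero for every direction $w_\star$. It also implies that the first layer becomes uniform and independent of the second. In particular, the learned kernel $\Ep[\phi(w_t,x)\phi(w_t,x')]$ returns to $K(x,x')$.

The slow variable is the variance $v_t$ that the second layer would acquire without data:
\[
\dot v_t=2T-2\lambda_tv_t,\qquad v_0=0,\qquad \gamma_t=\mN(0,v_t).
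\]
Since $\lambda$ is nonincreasing, $v_t\le2T\int_0^te^{-2\lambda_t(t-s)}ds$, and so $\lambda_tv_t<T$. Hence $v_t$ increases to $T/\lambda_\infty\in(0,\infty]$, and
\[
\theta_t:=\dot v_t/(2T)=1-\lambda_tv_t/T\in(0,1].
\]
Without weight decay, $v_t=2Tt$ and $\theta_t=1$. We measure the imbalance of the two layers by
\[
U=T\nabla\log\rho_t-a\nabla\Psi_t,\qquad Z=\partial_a\log\rho_t+a/v_t .
\]

The condition $U=0$ means that $\rho_{t,a}\propto e^{a\Psi_t/T}$. It is the analogue of the critical manifold of \citet{INI}, and it suggests the answer. Suppose, heuristically, that $U=0$, that $a\sim\gamma_t$, and that $a\Psi_t$ is small. For centered neurons, linearization gives $f_t\approx f_\beta$ with $\beta=v_t\Psi_t/T$. This is the optimality condition for a random-feature model with ridge parameter $T/v_t$. The next two propositions allow us to prove this conclusion without any of the three suppositions.

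\subsection{Energy identity and reflection}
Define
\[
\mE_t=\mL(f_t)+T\KL(\rho_t\,\|\,\gamma_t\otimes\nu),\qquad D_t=\Ep\big[|U|^2+\Psi^2+T^2Z^2\big].
\]
The reference measure moves with time, so the gradient-flow structure alone does not make $\mE_t$ monotone. Monotonicity holds because the network is linear in $a$.

\begin{proposition}[Energy identity]\label{prop:energy}
The function $\mE_t$ is finite and locally absolutely continuous on $(0,\infty)$. For almost every $t$,
\begin{equation}\label{eq:energy}
-\dot\mE_t=\Ep|U|^2+\Big(1-\frac{\theta}2\Big)\Ep(\Psi-TZ)^2+\frac{\theta}2\,\Ep[\Psi^2+T^2Z^2]\ \ge\ \frac{\dot v_t}{4T}D_t .
\end{equation}
\end{proposition}

\begin{proposition}[Reflection inequality]\label{prop:reflection}
Whenever $D_t<\infty$,
\[
\|\mu_t-1\|_1\le v_t\,\Ep Z^2+\frac\pi T\big(\Ep|U|^2\big)^{1/2},
\qquad
\KL(\rho_t\,\|\,\gamma_t\otimes\mu_t)\le\frac{v_t}2\,\Ep Z^2 .
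\]
\end{proposition}

The constants here do not depend on $\Psi_t$, however deep its wells are. Both propositions are proved in Appendix \ref{sec:proof_mechanism}.

\section{Theoretical grounding}\label{sec:theory}

The results of this section are proved in Appendix \ref{sec:proof_main}.

\subsection{Condition of feature unlearning}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $T>0$ and let Assumptions \ref{ass:neuron}--\ref{ass:init} hold.
\begin{itemize}
\item[(i)] If $\lambda_\infty=0$, then
\[
\lim_{t\to\infty}\KL(\rho_t\,\|\,\gamma_t\otimes\nu)=0\qquad\text{and}\qquad\lim_{t\to\infty}\mL(f_t)=\mL_\star .
\]
In particular, the network unlearns completely.
\item[(ii)] If $\lambda_\infty>0$ and Assumption \ref{ass:center} holds, then $\liminf_{t\to\infty}\mI_t>0$.
\end{itemize}
\end{theorem}

Part (i) is the main statement. It holds however weak the noise is, and however slowly or quickly the weight decay is removed. It applies even to a network initialized at an exact copy of the teacher. The loss gives no sign of the change, since it converges to the unregularized optimum. Part (ii) follows from known methods and shows that the condition in (i) is sharp.

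\subsection{Scaling law and final predictor}
Consider the ridge path of the untrained kernel,
\begin{equation}\label{eq:ridge}
\Phi(v)=\min_{\beta\in L^2(\nu)}\Big\{\mL(f_\beta)-\mL_\star+\frac{T}{2v}\|\beta\|_2^2\Big\}.
\end{equation}
Let $\beta_v$ be the minimizer, and put $N_t=\sqrt{v_t\Phi(v_t)}$.

\begin{theorem}[Scaling law]\label{thm:scaling}
Let Assumptions \ref{ass:neuron}--\ref{ass:rank} hold, with $T>0$ and $\lambda_\infty=0$. As $t\to\infty$,
\begin{align}
\mL(f_t)-\mL_\star+T\mI_t&=(1+o(1))\,\Phi(v_t),\label{eq:law1}\\
v_t\mI_t&=\tfrac12\|\beta_{v_t}\|_2^2+o(N_t^2),\label{eq:law2}\\
\sup_{\|g\|_\infty\le1,\ \nu(g)=0}\big|\Ep[a_tg(w_t)]-\nu(g\beta_{v_t})\big|&=o(N_t).\label{eq:law3}
\end{align}
\end{theorem}

Taking $g$ proportional to $\phi(\cdot,x)$ in \eqref{eq:law3} identifies the prediction at every input, including inputs outside the training set.

\begin{corollary}[Implicit bias]\label{cor:bias}
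In the setting of Theorem \ref{thm:scaling}, the following hold.
\begin{itemize}
\item[(i)] For the square loss, let $\beta^\dagger$ be the minimizer of $\mL(f_\beta)$ of least norm. Then
\[
f_t(x)\to f_{\beta^\dagger}(x),\qquad \mI_t\sim\frac{\|\beta^\dagger\|_2^2}{2v_t}.
\]
\item[(ii)] For the logistic loss on a finite sample with labels $\pm1$, suppose that some $\beta$ satisfies $y_jf_\beta(x_j)\ge1$ for all $j$. Let $\beta^\dagger$ be the one of least norm. Then
\[
\frac{f_t(x)}{\log v_t}\to f_{\beta^\dagger}(x),\qquad \mI_t\sim\frac{\|\beta^\dagger\|_2^2\log^2v_t}{2v_t}.
\]
\end{itemize}
The predictors converge at every $x$, and uniformly in $x$ if $\phi$ is bounded.
\end{corollary}

The two limits are ridgeless kernel regression and the hard-margin support vector machine for $K$. They do not depend on the initialization, the temperature or the schedule.

For the square loss without weight decay we get $\mI_t\sim\|\beta^\dagger\|_2^2/(4Tt)$. The second layer grows like $\sqrt{2Tt}$, and $\Ep[a_t\langle w_t,w_\star\rangle]$ converges. This is the counterpart of the convergence of $aR$ in \citet{INI}. Their exponents depend on the Hermite coefficients, whereas ours is the same for all tasks.

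\subsection{Learning and forgetting a single-index teacher}
Let $\sigma$ be odd and bounded, with three bounded continuous derivatives. Let $c_k$ be its coefficients in the orthonormal Hermite basis, and assume $c_1\ne0$. An example is $\sigma=\tanh$. Draw $w_\star\sim\nu$ and $x_1,\dots,x_n\sim\mN(0,I_d)$ independently, and set $y_j=\sigma(\langle w_\star,x_j\rangle)$.

We run \eqref{eq:mf} on this sample with $\phi(w,x)=\sigma(\langle w,x\rangle)$, the loss $\ell(z,y)=(z-y)^2/2$, and $\lambda\equiv0$. The initialization is the symmetric one, $a_0=1$ and $w_0\sim\nu$. The test error is
\[
\mR(f)=\Ep_{x\sim\mN(0,I_d)}\big(f(x)-\sigma(\langle w_\star,x\rangle)\big)^2 .
\]
The best affine predictor has error $\mR_{\rm lin}=\sum_{k\ge3}c_k^2>0$.

\begin{theorem}[Forgetting a solved task]\label{thm:forget}
For each $\varepsilon\in(0,1)$ there are $t_0$ and $C_0$, depending only on $\varepsilon$ and $\sigma$, with the following property. Suppose that
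\[
d\ge C_0,\qquad C_0d\le n\le d^3/C_0,\qquad 0<T\le1/(C_0d).
\]
Then, with probability at least $1-\varepsilon$ over the teacher and the sample,
\begin{align*}
\mR(f_{t_0})&\le\varepsilon, & \Ep\langle w_{t_0},w_\star\rangle&\ge1-\varepsilon,\\
\lim_{t\to\infty}\mR(f_t)&\ge(1-\varepsilon)\mR_{\rm lin}, & \lim_{t\to\infty}\Ep\langle w_t,w_\star\rangle&=0,
\end{align*}
and the training loss tends to zero.
\end{theorem}

The labels are noiseless and the student is well specified. Without noise, this trajectory lies on the feature-learning side of the dichotomy of \citet{INI}. Any positive temperature in the stated range makes it forget the nonlinear part of the teacher. By Proposition \ref{prop:valid}, the fall and the later rise of the test error also occur for the algorithm \eqref{eq:sgd}, when $m$ is large and $\eta$ is small.

\subsection{Deep networks}
Consider a residual network with $L$ infinitely wide blocks,
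\[
z_0(x)=x,\qquad z_l(x)=z_{l-1}(x)+\Ep\big[a^l\sigma(\langle w^l,z_{l-1}(x)\rangle)\big],\qquad (a^l,w^l)\in\R^d\times\Sp .
\]
Let $\sigma$ be bounded, with four bounded continuous derivatives. Let $\mL=\sum_{j\le n}\ell_j(z_L(x_j))$, where the $\ell_j\ge0$ are arbitrary $C^2$ functions. Backpropagation gives the vector-valued potentials
\[
\Psi^l(w)=-\sum_{j\le n}\frac{\partial\mL}{\partial z_l(x_j)}\,\sigma(\langle w,z_{l-1}(x_j)\rangle).
\]
Each block follows \eqref{eq:mf} with $\lambda\equiv0$, a $d$-dimensional $B$, and $\nabla\langle a^l,\Psi^l\rangle$ in place of $a\nabla\Psi$. The initial $a^l$ are sub-Gaussian. Put $\gamma_t=\mN(0,2TtI_d)$ and $\mE_t=\mL+T\sum_l\KL(\rho_t^l\,\|\,\gamma_t\otimes\nu)$.

\begin{theorem}[Unlearning at every depth]\label{thm:deep}
The dynamics has a unique global solution. With $t_1=1/(2T)$,
\[
\sum_{l=1}^L\int_{t_1}^\infty\big\|\rho^l_t-\gamma_t\otimes\nu\big\|_{\rm TV}^2\,\frac{dt}t\le\frac{100\,\mE_{t_1}}T<\infty .
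\]
\end{theorem}

\section{Conclusion}

For the networks studied here, noise makes feature unlearning independent of the teacher. The second layer diffuses, the first layer returns to its untrained law, and on a finite sample the network ends as the kernel method that it may have outperformed earlier. At a fixed temperature, keeping features requires either stopping or a weight decay that does not vanish.

Three limitations should be kept in mind. First, the noise is injected, and we make no claim about the sampling noise of SGD alone. Second, the width tends to infinity before the time does. Third, Theorem \ref{thm:scaling} gives the exact asymptotic rate, but it does not bound the time at which this regime begins in terms of $d$, $n$ and $T$.

\appendix

\section{Related works}

\subsection{Feature unlearning and time scales}
The closest works are \citet{INI} and \citet{MU}. We take from them the picture of a slowly growing second layer that dilutes the alignment. The effect in \citet{MU} occurs at times of the order of the width, while ours occurs within the infinite-width dynamics. \citet{BMZ} and \citet{GM} study a different separation of time scales, in which the second layer is fast. \citet{Luo} report noise-driven degradation of representations during the fine-tuning of language models. In our setting the task never changes.

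\subsection{Mean-field Langevin dynamics}
With a confining regularizer, noisy training converges to the minimizer of an entropy-regularized loss \citep{MMN,Hu}. The convergence is exponential under a uniform log-Sobolev inequality \citep{NWS,Chizat}. The last two papers introduced the comparison with a Gibbs measure that we use in Lemma \ref{lem:sandwich}, and Theorem \ref{thm:main}(ii) follows their method. \citet{Chizat} also removes the entropic bias by lowering the temperature logarithmically.

\citet{WMC} study dynamics on $\R\times\Sp$ with a fixed regularizer and explain why the standard theory applies poorly to them. \citet{Shang} analyze the features of the regularized equilibrium, and \citet{Tsipory} bound the loss of regularized Langevin training at finite width. In Theorem \ref{thm:main}(i) the confinement disappears, and there is no equilibrium law. Relative entropy to the heat kernel is a classical tool for diffusion-dominated equations; see \citet{CCS}. A loss penalized by relative entropy to a Brownian marginal appears in the control problem of \citet{TR}.

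\subsection{Kernel regimes and implicit bias}
A large output scale imposed at initialization leads to lazy training \citep{COB}, also in the presence of noise and weight decay \citep{CCGZ}. In those works the network stays near its initial state. Here it returns from an arbitrary state, and the limit is the random-feature kernel rather than the tangent kernel.

For noiseless training of homogeneous networks, \citet{CB} obtain, under convergence assumptions, a maximum-margin classifier for a non-Hilbertian norm that adapts to hidden low-dimensional structure. Corollary \ref{cor:bias}(ii) gives the opposite outcome for noisy normalized networks. Its last step is the ridge-path argument of \citet{RZH}. The lower bound in Theorem \ref{thm:forget} is a dimension argument of the kind used by \citet{KMS}; see also \citet{GMMM}.

\section{Proof of Validation}\label{sec:proof_valid}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
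\textbf{Existence and uniqueness.}
Fix a continuous path of potentials $\Psi_t\in C^3(\Sp)$. Let $O_t$ be a Brownian motion on $SO(d)$, scaled so that $O_tu$ has generator $T\Delta$ for each $u\in\Sp$. Writing $w_t=O_tu_t$ turns the second line of \eqref{eq:mf} into the ordinary differential equation $\dot u=aO^\top\nabla\Psi(Ou)$.

Take two paths $\Psi,\widetilde\Psi$, bounded on $[0,t_0]$, and use the same noise for both. The variable $Y=1+\sup_{t\le t_0}(|a_t|+|\widetilde a_t|)$ is sub-Gaussian. Since $O_t$ is an isometry, Gr\"onwall's inequality gives
\[
|a_t-\widetilde a_t|+|w_t-\widetilde w_t|\le CYe^{CY}\int_0^t\|\Psi_s-\widetilde\Psi_s\|_{C^1}\,ds,\qquad t\le t_0 .
\]
Multiply by $Y$ and take expectations. The two predictors then differ in $L^2(P)$ by at most $C\int_0^t\|\Psi_s-\widetilde\Psi_s\|_{C^1}ds$. The potentials that they induce satisfy the same bound in $C^3$. Each induced potential has norm at most $C(1+\Ep|a_t|)\le C(1+\int_0^t\|\Psi_s\|_\infty ds)$. Hence the Picard iterates are bounded on $[0,t_0]$ and converge to a unique solution.

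By It\^o's formula, $f_t$ is continuously differentiable in $L^2(P)$. So $\Psi_t$ is locally Lipschitz in $t$ with values in $C^3$. The drift and its divergence are therefore locally Lipschitz. Interior parabolic regularity and Harnack's inequality give a positive classical density \citep[Chapters 6 and 8]{BKRS}.

\textbf{Limit of the algorithm.}
We use the usual compactness argument, as in \citet{SS}. We have $\|\widehat\Psi_k\|_{C^3}\le Y_k(1+m^{-1}\sum_i|a_i^k|)$, where $Y_k$ is independent of the past and has bounded moments of every order. Exchangeability and H\"older's inequality give, for each even $q$,
\[
\Ep|a_i^{k+1}|^q\le(1+C\eta)\,\Ep|a_i^k|^q+C\eta .
\]
So all moments of $a_i^k$ are bounded for $k\eta\le t_0$.

Let $u\in C_c^\infty(\R\times\Sp)$, and extend it in $w$ as a homogeneous function of degree zero. On $\Sp$, the Euclidean gradient and Laplacian of the extension are $\nabla u$ and $\Delta u$. A step of length greater than $1/2$ has probability $O(\eta^q)$ for every $q$. By Taylor's formula, the increment of $m^{-1}\sum_iu(a_i^k,w_i^k)$ is therefore the sum of three terms. The first is $\eta$ times the empirical average of
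\[
(\Psi-\lambda a)\partial_au+a\nabla\Psi\cdot\nabla u+T(\partial_a^2+\Delta)u,
\]
where $\Psi$ is computed from $f^k$ and $P$. The second is a martingale increment of variance $O(\eta^2+\eta/m)$. The third is a remainder of size $O(\eta^{3/2})$ in $L^1$.

The last two terms vanish after summation over $t_0/\eta$ steps. The empirical laws are thus tight as processes. By the moment bounds, every limit is a continuous weak solution of the Fokker--Planck equation of \eqref{eq:mf}. A weak probability solution with integrable coefficients is the marginal flow of a solution of the associated stochastic equation; this is the superposition principle \citep{Trevisan}, applied in $\R^{1+d}$. By uniqueness, every limit equals $\rho_t$. The moment bounds extend the convergence to the stated test functions.
\end{proof}

\section{Proof of Section \ref{sec:mechanism}}\label{sec:proof_mechanism}

We use the following standard facts; see \citet{BGL}.
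\begin{itemize}
\item[(F1)] For $\gamma=\mN(0,v)$, we have $\mathrm{Var}_\gamma(q)\le v\int q'^2d\gamma$. For a probability density $h$ with respect to $\gamma$, we have $\KL(h\gamma\,\|\,\gamma)\le\frac v2\int h'^2/h\,d\gamma$. The same constants apply to $\mN(0,vI_d)$.
\item[(F2)] The measure $\nu$ satisfies a log-Sobolev inequality. Such inequalities are stable under products, Lipschitz images and bounded changes of the log-density. Also, for some $\alpha>1$, every probability density $\mu$ on $\Sp$ satisfies $\|\mu\|_\alpha\le C(1+\nu(|\nabla\mu|^2/\mu))$.
\item[(F3)] For probability measures $\rho$ and $\omega$, we have $\|\rho-\omega\|_{\rm TV}^2\le2\KL(\rho\,\|\,\omega)$ and $\int g\,d\rho\le\KL(\rho\,\|\,\omega)+\log\int e^gd\omega$.
\end{itemize}
Write $\Ent(\rho)=\int\rho\log\rho$.

\begin{lemma}\label{lem:entropy}
On $(0,\infty)$, the Fisher information of $\rho_t$ is locally integrable. The functions $\Ent(\rho_t)$ and $\Ent(p_t)$ are locally absolutely continuous, and
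\begin{align}
\tfrac{d}{dt}\Ent(\rho_t)&=-T\,\Ep\big[(\partial_a\log\rho)^2+|\nabla\log\rho|^2\big]+\lambda-\Ep[a\Delta\Psi],\label{eq:ent}\\
\tfrac{d}{dt}\Ent(p_t)&=-T\,\Ep(\partial_a\log p)^2+\lambda+\Ep[\Psi\,\partial_a\log p],\label{eq:entp}\\
\tfrac{d}{dt}\mL(f_t)&=-\Ep\big[\Psi^2-\lambda a\Psi+a^2|\nabla\Psi|^2+Ta\Delta\Psi\big].\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Let $b=(\Psi-\lambda a,\,a\nabla\Psi)$ be the drift, and let $\rho_t^0$ be the law of the process without drift. By Girsanov's theorem, $\KL(\rho_t\,\|\,\rho_t^0)\le(4T)^{-1}\int_0^t\Ep|b|^2ds$. The density $\rho^0_t$ is bounded, locally uniformly in $t>0$, so $\Ent(\rho_t)$ is locally bounded above. By Jensen's inequality, so is $\Ent(p_t)$. The second moment of $a$ controls the negative parts. Hence $\int\rho|\log\rho|$ and $\int p|\log p|$ are locally bounded.

With derivatives taken in both variables, $e=\rho\log\rho$ satisfies
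\[
\partial_te=T(\partial_a^2+\Delta)e-\operatorname{div}(be)-T\rho\,|\nabla_{a,w}\log\rho|^2-\rho\operatorname{div}b,
\qquad\operatorname{div}b=-\lambda+a\Delta\Psi .
\]
Integrate over a compact time interval against smooth cutoffs $\chi_\kappa(a)=\chi(a/\kappa)$ that increase to one. The first two terms give the integral of $(T\chi_\kappa''+(\Psi-\lambda a)\chi_\kappa')e$. The factor in front of $e$ is bounded and tends to zero pointwise, so this integral vanishes as $\kappa\to\infty$. Monotone convergence in the third term gives the integrability of the Fisher information and \eqref{eq:ent}.

The marginal $p$ solves the one-dimensional equation with drift $\Ep[\Psi\mid a]-\lambda a$. Its Fisher information is at most that of $\rho$. Repeat the argument for $p$, and integrate the derivative of the bounded function $\Ep[\Psi\mid a]$ by parts before letting $\kappa\to\infty$. This gives \eqref{eq:entp}.

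Finally, the chain rule gives $\frac d{dt}\mL(f_t)=-\frac d{ds}\Ep[a_s\Psi_t(w_s)]\big|_{s=t}$. It\^o's formula then gives \eqref{eq:loss}. The noise on $a$ contributes nothing, because $a\Psi(w)$ is linear in $a$.
\end{proof}

At times of finite Fisher information, integration by parts gives
\begin{equation}\label{eq:ibp}
\Ep[\Psi\,\partial_a\log\rho]=0,\qquad\Ep[a\,\partial_a\log\rho]=-1,\qquad\Ep[a\Delta\Psi]=-\Ep[a\nabla\Psi\cdot\nabla\log\rho].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
We have
\[
\KL(\rho\,\|\,\gamma\otimes\nu)=\Ent(\rho)+\frac{\Ep a^2}{2v}+\frac12\log(2\pi v),
\qquad \frac d{dt}\Ep a^2=2\Ep[a\Psi]-2\lambda\Ep a^2+2T.
\]
Since $\dot v=2T-2\lambda v$,
\[
\frac d{dt}\Big(\frac{\Ep a^2}{2v}+\frac12\log v\Big)=\frac{\Ep[a\Psi]}v-\lambda+\frac{2T}v-\frac{T\,\Ep a^2}{v^2}.
\]
By \eqref{eq:ibp}, $\Ep Z^2=\Ep(\partial_a\log\rho)^2-2/v+\Ep a^2/v^2$ and $\Ep[a\Psi]=v\,\Ep[\Psi Z]$. Adding \eqref{eq:ent} gives
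\[
\frac d{dt}\KL(\rho\,\|\,\gamma\otimes\nu)=-T\,\Ep Z^2-T\,\Ep|\nabla\log\rho|^2-\Ep[a\Delta\Psi]+\Ep[\Psi Z].
\]
Multiply by $T$ and add \eqref{eq:loss}. By the last identity in \eqref{eq:ibp}, the terms with derivatives in $w$ sum to $-\Ep|U|^2$. Hence
\[
-\dot\mE=\Ep|U|^2+\Ep\big[\Psi^2+T^2Z^2-(T+\lambda v)\Psi Z\big].
\]
Since $T+\lambda v=(2-\theta)T$, this is \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reflection}]
The second inequality is (F1), applied to the law of $a$ given $w$. For the first, put $q=\sqrt{\rho/\gamma}$, so that $\mu(w)=\int q(a,w)^2\gamma(da)$ and $\partial_aq=qZ/2$. Define
\[
G(w)=\int q(a,w)\,q(-a,w)\,\gamma(da).
\]
We show that $G$ is close to $\mu$ and close to a constant.

Let $q_{\rm odd}$ be the odd part of $q$ in $a$. Since $\gamma$ is symmetric, (F1) gives
\[
0\le\mu-G=2\int q_{\rm odd}^2\,d\gamma\le2\,\mathrm{Var}_\gamma(q)\le\frac v2\int Z^2q^2\,d\gamma .
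\]
Hence $\|\mu-G\|_1=1-\nu(G)\le v\,\Ep Z^2/2$.

Next, $T\nabla\log\rho(\pm a,w)=U(\pm a,w)\pm a\nabla\Psi(w)$. The potential cancels when the two identities are added, so
\[
\nabla\big[q(a,w)q(-a,w)\big]=\frac{q(a,w)q(-a,w)}{2T}\big(U(a,w)+U(-a,w)\big).
\]
By the Cauchy--Schwarz inequality, $G\in W^{1,1}(\Sp)$ and $\nu(|\nabla G|)\le(\Ep|U|^2)^{1/2}/T$.

We finish with a rotation argument in the style of \citet{Pisier}. Join two independent uniform points of $\Sp$ by the shortest geodesic, parametrized by $[0,1]$. Its speed is at most $\pi$, and at each parameter value its position is uniform. This gives $\|G-\nu(G)\|_1\le\pi\,\nu(|\nabla G|)$, first for smooth functions and then by density. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Section \ref{sec:theory}}\label{sec:proof_main}

We first record three bounds for $t\ge1$. By Proposition \ref{prop:energy}, $\mE_t\le\mE_1$. A nonnegative function with $\Lambda$-Lipschitz derivative satisfies $\ell'^2\le2\Lambda\ell$, which bounds $\Psi_t$. Applying (F3) with $g=a^2/(4v)$ bounds the second moment. Thus
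\begin{equation}\label{eq:apriori}
\|\Psi_t\|_{C^1}\le C,\qquad\Ep a^2\le Cv_t .
\end{equation}
For bounded $g$ with $\nu(g)=0$, Pinsker's inequality given $a$ yields
\begin{equation}\label{eq:pinsker}
|\Ep[a\,g(w)]|\le\|g\|_\infty\big(2\,\Ep a^2\,\mI_t\big)^{1/2}\le C\|g\|_\infty\sqrt{v_t\mI_t}.
\end{equation}

For a law $\rho'$ with finite second moment, write $f_{\rho'}=\int a\phi(w,\cdot)\,d\rho'$. Convexity of $\mL$ gives
\begin{equation}\label{eq:convex}
\mL(f_t)-\mL(f_{\rho'})\le\int a\Psi_t\,d(\rho'-\rho_t).
\end{equation}

\begin{lemma}\label{lem:sandwich}
The inequality
\[
\mL(f_t)+T\KL(\rho_t\,\|\,\omega)\le\mL(f_{\rho'})+T\KL(\rho'\,\|\,\omega)+T\KL(\rho_t\,\|\,\widehat\rho)
\]
holds in each of the following cases.
\begin{itemize}
\item[(a)] $\omega=\gamma_t\otimes\nu$, $\widehat\rho\propto e^{a\Psi_t/T}\omega$, and $\rho'$ is arbitrary.
\item[(b)] $\omega=p_t\otimes\nu$, both $\widehat\rho$ and $\rho'$ have $a$-marginal $p_t$, and $\widehat\rho_a\propto e^{a\Psi_t/T}\nu$ for every $a$.
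\end{itemize}
\end{lemma}

\begin{proof}
In both cases, $T\KL(\rho'\,\|\,\omega)-\int a\Psi_t\,d\rho'-T\KL(\rho'\,\|\,\widehat\rho)$ has the same value for all admissible $\rho'$ of finite entropy, including $\rho_t$. Combine this with \eqref{eq:convex} and $\KL(\rho'\,\|\,\widehat\rho)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Part (i).}
Here $v_t\to\infty$. By \eqref{eq:energy}, $\int_1^\infty D_t\dot v_t\,dt<\infty$, while $\int^\infty dv/(v\log v)=\infty$. Hence there are times $t_j\to\infty$ along which
\[
D\,v\log v\to0 .
\]
Until the last step, all limits are taken along these times. Proposition \ref{prop:reflection} gives
\begin{equation}\label{eq:tv}
\|\mu-1\|_1=o(1/\log v),\qquad\KL(\rho\,\|\,\gamma\otimes\mu)\to0 .
\end{equation}

We next upgrade the first limit to relative entropy. By Cauchy--Schwarz and \eqref{eq:apriori},
\[
\nu\big(|\nabla\mu|^2/\mu\big)\le\Ep|\nabla\log\rho|^2\le\frac2{T^2}\big(\Ep|U|^2+\|\nabla\Psi\|_\infty^2\Ep a^2\big)\le Cv .
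\]
So $\|\mu\|_\alpha\le Cv$ by (F2). Let $M>1$. For $1\le s\le M$ we have $s\log s\le(s-1)(1+\log M)$. For $s>M$ we have $s\log s\le Cs^\alpha M^{-(\alpha-1)/2}$. Therefore
\[
\KL(\mu\,\|\,\nu)\le(1+\log M)\|\mu-1\|_1+Cv^\alpha M^{-(\alpha-1)/2}.
\]
With $M=v^{4\alpha/(\alpha-1)}$, both terms tend to zero by \eqref{eq:tv}. Thus
\[
\KL(\rho\,\|\,\gamma\otimes\nu)=\KL(\rho\,\|\,\gamma\otimes\mu)+\KL(\mu\,\|\,\nu)\to0 .
\]

For bounded $\beta$, apply \eqref{eq:convex} to the law of $(\beta(w),w)$ with $w\sim\nu$:
\begin{align*}
\mL(f_t)-\mL(f_\beta)&\le\nu(\beta\Psi)-\Ep[a\Psi]\\
&\le\|\beta\|_\infty\big(\sqrt D+\|\Psi\|_\infty\|\mu-1\|_1\big)+C\sqrt{vD}\to0 .
\end{align*}
Hence $\mE_{t_j}\to\mL_\star$. Since $\mE_t$ is nonincreasing, $\mE_t\to\mL_\star$ as $t\to\infty$ without restriction. Now $\mE_t-\mL_\star$ is the sum of the nonnegative terms $\mL(f_t)-\mL_\star$ and $T\KL(\rho_t\,\|\,\gamma_t\otimes\nu)$, so both tend to zero. Finally, $\KL(\rho_t\,\|\,\gamma_t\otimes\nu)=\KL(p_t\,\|\,\gamma_t)+\mI_t\ge\mI_t$.

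\textbf{Part (ii).}
Now $v_1\le v_t\le T/\lambda_\infty$ for $t\ge1$. Let $\widehat\rho$ be as in Lemma \ref{lem:sandwich}(a). Under $\widehat\rho$, the variable $w$ has density proportional to $\exp(v\Psi^2/(2T^2))$, and $a-v\Psi(w)/T$ is an independent $\mN(0,v)$ variable. By (F1), (F2) and \eqref{eq:apriori}, $\widehat\rho$ satisfies a log-Sobolev inequality uniformly in $t$. Therefore
\[
\KL(\rho_t\,\|\,\widehat\rho)\le C\,\Ep\big[|U|^2+(\Psi-TZ)^2\big]\le-2C\dot\mE_t ,
\]
and the left side tends to zero along a sequence of times.

Choose a bounded $\beta$ with $\mL(f_\beta)<\mL(0)$. By centering we may assume $\nu(\beta)=0$. For small $s>0$, let $\rho'=(1+s\operatorname{sign}(a)\beta(w))\,\gamma_t\otimes\nu$. Then
\[
f_{\rho'}=s\sqrt{2v_t/\pi}\,f_\beta,\qquad\KL(\rho'\,\|\,\gamma_t\otimes\nu)\le s^2\|\beta\|_2^2 .
\]
By convexity, $\mL(0)-\mL(f_{\rho'})$ is at least a constant times $s$. Fix $s$ small. Lemma \ref{lem:sandwich} and the monotonicity of $\mE_t$ then give $\mL(f_t)\le\mE_t\le\mL(0)-c$ for all large $t$.

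Let $g(w)=-\Ep_P[\ell'(0,y)\phi(w,x)]$, which is centered. Convexity and \eqref{eq:pinsker} give
\[
c\le\mL(0)-\mL(f_t)\le\Ep[a\,g(w)]\le C\sqrt{\mI_t}.
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:scaling}}

All functions in $\mV$ are centered, and all norms on $\mV$ are equivalent. Orthogonal projection of $\beta$ onto $\mV$ does not change $f_\beta$ in $L^2(P)$, so $\beta_v\in\mV$. We have $\Phi(v)\to0$ as $v\to\infty$, and $\Phi>0$ by Assumption \ref{ass:center}. Consequently
\begin{equation}\label{eq:beta}
\|\beta_{v_t}\|_\infty\le CN_t=o(\sqrt{v_t}).
\end{equation}
The function $v\Phi(v)$ is a minimum of nondecreasing affine functions. Hence $\Phi$ is locally Lipschitz and $-\Phi'/\Phi\le1/v$.

By Theorem \ref{thm:main}, $\KL(p_t\,\|\,\gamma_t)\to0$. Applying (F3) with $g=a^2\mathbf 1\{|a|>\kappa\sqrt v\}/(4v)$ gives
\begin{equation}\label{eq:ui}
\lim_{\kappa\to\infty}\limsup_{t\to\infty}v^{-1}\Ep\big[a^2;\,|a|>\kappa\sqrt v\big]=0,\qquad\text{and hence}\qquad\Ep a^2/v\to1 .
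\end{equation}
Define
\[
\mF_t=\mL(f_t)-\mL_\star+T\mI_t,\qquad r=\|\Psi_t\|_{C^1},\qquad Q=\Ep|U|^2+r^2 .
\]
Theorem \ref{thm:main} gives $\mF_t\to0$. Unlike $\mE_t$, this energy omits the slowly relaxing marginal of $a$.

\textbf{Step 1: Dissipation.}
Let $\widetilde Z=\partial_a\log\rho-\partial_a\log p$. Since $\Ep[\widetilde Z\mid a]=0$, and by \eqref{eq:ibp},
\[
\Ep\widetilde Z^2=\Ep(\partial_a\log\rho)^2-\Ep(\partial_a\log p)^2,\qquad\Ep[\Psi\widetilde Z]=-\Ep[\Psi\,\partial_a\log p].
\]
As $\mI=\Ent(\rho)-\Ent(p)$, Lemma \ref{lem:entropy} gives
\begin{align*}
\dot\mF&=-\Ep|U|^2-\Ep\big[\Psi^2+T^2\widetilde Z^2-T\Psi\widetilde Z\big]+\lambda\,\Ep[a\Psi]\\
&\le-\Ep|U|^2-\tfrac34\Ep\Psi^2+\lambda\,\Ep[a\Psi].
\end{align*}
Since $\Psi\in\mV$ and $\|\mu-1\|_1\to0$, we have $\Ep\Psi^2\ge cr^2$ for large $t$. By $\lambda\le T/v$ and \eqref{eq:pinsker}, $\lambda\,\Ep[a\Psi]\le Cr\sqrt{\mF/v}$. Young's inequality now gives, for large $t$,
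\begin{equation}\label{eq:fast}
\dot\mF\le-cQ+C\mF/v .
\end{equation}

\textbf{Step 2: Comparison with the ridge path.}
We claim that for every $\varepsilon>0$ and $M>0$,
\begin{equation}\label{eq:PL}
\mF\le(1+\varepsilon)\Phi(v)+vQ/M\qquad\text{for all large }t.
\end{equation}
Apply Lemma \ref{lem:sandwich}(b) with the conditional densities
\[
\rho'_a(w)=1+\frac{a\,\mathbf 1\{|a|\le\kappa\sqrt v\}}{\Ep[a^2;\,|a|\le\kappa\sqrt v]}\,\beta_v(w).
\]
For fixed $\kappa$, the second term tends to zero uniformly, by \eqref{eq:beta}. So these are probability densities for large $t$. By centering, $f_{\rho'}=f_{\beta_v}$. A second-order expansion of $(1+s)\log(1+s)$ gives
\[
\KL(\rho'\,\|\,p\otimes\nu)\le\frac{(1+o(1))\,\|\beta_v\|_2^2}{2\,\Ep[a^2;\,|a|\le\kappa\sqrt v]}.
\]
Take $\kappa$ large and use \eqref{eq:ui}. For large $t$ we obtain $\mF\le(1+\varepsilon)\Phi(v)+T\KL(\rho\,\|\,\widehat\rho)$.

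We bound the last term conditionally on $a$. If $|a|r\le1$, then $\widehat\rho_a$ is a bounded perturbation of $\nu$, and (F2) gives $\KL(\rho_a\,\|\,\widehat\rho_a)\le C\,\Ep[|U|^2\mid a]$. If $|a|r>1$, the log-Sobolev inequality for $\nu$ gives
\[
\KL(\rho_a\,\|\,\widehat\rho_a)\le\KL(\rho_a\,\|\,\nu)+2|a|r/T\le C\,\Ep[|U|^2\mid a]+Ca^2r^2 .
\]
Therefore
\[
\mF\le(1+\varepsilon)\Phi(v)+C\,\Ep|U|^2+Cr^2\,\Ep\big[a^2;\,|a|r>1\big].
\]
By \eqref{eq:ui}, choose $\kappa'$ such that $C\,\Ep[a^2;|a|>\kappa'\sqrt v]\le v/M$ for large $t$. At large times with $r\sqrt v\le1/\kappa'$, the last display implies \eqref{eq:PL}, because $v\to\infty$. At the other times, $vQ/M\ge1/(M\kappa'^2)$, and this eventually exceeds $\mF$. The claim follows.

\textbf{Step 3: Upper bound.}
Put $z=\mF/\Phi(v)$. By \eqref{eq:fast}, \eqref{eq:PL}, $-\Phi'/\Phi\le1/v$ and $\dot v\le2T$, for large $t$,
\[
v\dot z\le-cM(z-1-\varepsilon)+(C+2T)z .
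\]
Here $c$ and $C$ do not depend on $M$ or $\varepsilon$. Since $v_t\le2Tt$, we have $\int^\infty dt/v_t=\infty$. For large $M$ it follows that
\[
\limsup_{t\to\infty}z\le\frac{cM(1+\varepsilon)}{cM-C-2T}.
\]
Letting $M\to\infty$ and $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:upper}
v\mF\le(1+o(1))N^2 .
\end{equation}

\textbf{Step 4: Lower bound and identification.}
Let $g$ be centered with $\|g\|_\infty\le CN$. Applying (F3) given $a$ yields
\[
\Ep[a\,g(w)]/v\le\mI+\Ep\log\nu\big(e^{ag/v}\big).
\]
If $|a|\le\kappa\sqrt v$, then $ag/v\to0$ uniformly, so the logarithm is at most $(1+o(1))a^2\|g\|_2^2/(2v^2)$. For the remaining $a$, Hoeffding's lemma bounds it by $a^2\|g\|_\infty^2/(2v^2)$. By \eqref{eq:ui}, uniformly over such $g$,
\begin{equation}\label{eq:dv}
v\mI\ge\Ep[a\,g(w)]-\tfrac12\|g\|_2^2-o(N^2).
\end{equation}

Define $b\in\mV$ by $\nu(bg)=\Ep[a\,g(w)]$ for all $g\in\mV$. Then $f_b=f_t$ in $L^2(P)$. Applying \eqref{eq:pinsker} to $g=b$ and using \eqref{eq:upper} gives $\|b\|_\infty\le CN$. Put
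\[
\Gamma=\sup_{\|u\|_\infty\le1,\ \nu(u)=0}\big(\Ep[a\,u(w)]-\nu(ub)\big)\ge0 .
\]
For $s\in[0,1]$, take $g=b+sNu$ in \eqref{eq:dv} and optimize over $u$:
\begin{equation}\label{eq:lower}
v\mI\ge\tfrac12\|b\|_2^2+sN\Gamma-\tfrac12s^2N^2-o(N^2).
\end{equation}
Strong convexity of the objective in \eqref{eq:ridge} gives
\begin{equation}\label{eq:strong}
\frac vT\big(\mL(f_t)-\mL_\star\big)+\tfrac12\|b\|_2^2\ge\frac{N^2}T+\tfrac12\|b-\beta_v\|_2^2 .
\end{equation}
Adding the two inequalities,
\[
\frac{v\mF}T\ge\frac{N^2}T+\tfrac12\|b-\beta_v\|_2^2+sN\Gamma-\tfrac12s^2N^2-o(N^2).
\]
Compare this with \eqref{eq:upper}. The choice $s=0$ gives \eqref{eq:law1} and $\|b-\beta_v\|_2=o(N)$. Each $s>0$ gives $\limsup\Gamma/N\le s/2$, so $\Gamma=o(N)$. Together these prove \eqref{eq:law3}.

Finally, \eqref{eq:upper} and \eqref{eq:strong} give $v\mI\le\frac12\|b\|_2^2+o(N^2)$, and \eqref{eq:lower} with $s=0$ gives the reverse bound. This proves \eqref{eq:law2}. \qed

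\subsection{Proof of Corollary \ref{cor:bias}}

For (i), testing \eqref{eq:ridge} with $\beta^\dagger$ gives $N^2\le T\|\beta^\dagger\|_2^2/2$ and $\|\beta_v\|_2\le\|\beta^\dagger\|_2$. Also $\mL(f_{\beta_v})\to\mL_\star$. Every limit point of $\beta_v$ in the finite-dimensional space $\mV$ is thus a minimizer of least norm. Hence $\beta_v\to\beta^\dagger\neq0$.

For (ii), we have $\mL_\star=0$. Testing \eqref{eq:ridge} with $\beta^\dagger\log v$ gives
\[
\Phi(v)\le\frac1v+\frac{T\|\beta^\dagger\|_2^2\log^2v}{2v}.
\]
So $N=O(\log v)$ and $\|\beta_v\|_2\le(\|\beta^\dagger\|_2+o(1))\log v$. Each sample has loss at most $C\Phi(v)$ under $f_{\beta_v}$, so $y_jf_{\beta_v}(x_j)\ge(1-o(1))\log v$. Every limit point of $\beta_v/\log v$ is therefore feasible and of least norm. Hence $\beta_v/\log v\to\beta^\dagger$.

In both cases the claims follow from \eqref{eq:law2} and \eqref{eq:law3}. \qed

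\subsection{Proof of Theorem \ref{thm:forget}}

Let $H(s)=\sum_kc_k^2s^k$, so that $\Ep_x[\sigma(\langle w,x\rangle)\sigma(\langle w',x\rangle)]=H(\langle w,w'\rangle)$. The function $H$ is $C^2$ on $[-1,1]$. It has at least two nonzero coefficients, because $\sigma$ is bounded and nonzero. In this proof, constants depend only on $\sigma$ and $\varepsilon$.

\textbf{Step 1: The noiseless equation learns.}
For $\sigma_\star=\sigma$, the equation of \citet{INI} is
\begin{equation}\label{eq:ode}
\dot R=A(1-R^2)\big(H'(R)-ARH'(R^2)\big),\qquad\dot A=H(R)-AH(R^2),
\end{equation}
with $(R_0,A_0)=(0,1)$. The function $V(R,A)=\sum_kc_k^2(1-AR^k)^2$ decreases strictly along it, except at equilibria. The two nullclines are
\[
A=g(R):=\frac{H(R)}{H(R^2)},\qquad A=h(R):=\frac{H'(R)}{RH'(R^2)}.
\]
The ratio $sH'(s)/H(s)$ is strictly increasing on $(0,1]$. Indeed, its derivative in $\log s$ is the variance of $k$ under weights proportional to $c_k^2s^k$. Hence $1<g<h$ on $(0,1)$. Also $g(R)\to\infty$ as $R\to0$.

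For $t>0$ the solution lies in $(0,1)\times[1,\infty)$. Choose $M>\max\{A_1,\max_{[R_1,1]}g\}$, and let $R_-<R_1$ be the largest point with $g(R_-)=M$. The vector field does not point outward on any side of the box $[R_-,1]\times[1,M]$, so the box is forward invariant. Its only equilibrium is $(1,1)$. By LaSalle's principle, $(R_t,A_t)\to(1,1)$. Fix $t_0$ with $V(R_{t_0},A_{t_0})\le\varepsilon/2$ and $R_{t_0}\ge1-\varepsilon/2$.

\textbf{Step 2: Concentration of the potential.}
For $w,w',u\in\Sp$, consider the sample averages of
\[
\sigma(\langle w',x\rangle)\,\sigma(\langle w,x\rangle)\qquad\text{and}\qquad\sigma(\langle w',x\rangle)\,\sigma'(\langle w,x\rangle)\,\langle u,x\rangle .
\]
The summands are uniformly sub-Gaussian. For $n\ge d$, the matrix $n^{-1}\sum_jx_jx_j^\top$ has norm at most $9$ with probability at least $1-e^{-n/2}$. On this event both averages are $C$-Lipschitz in $(w,w',u)$, and so are their means.

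Fix $\delta\in(0,1)$ and take a union bound over a $c\delta$-net of size $(C/\delta)^{3d}$. If $n\ge C_\delta d$, then with probability at least $1-Ce^{-d}$ both averages are uniformly within $\delta$ of their means. On this event, $\Psi_t$ is within $C\delta(1+\Ep|a_t|)$ in $C^1$ of
\[
\overline\Psi[\rho_t](w):=H(\langle w,w_\star\rangle)-\int a'H(\langle w,w'\rangle)\,d\rho_t(a',w').
\]

\textbf{Step 3: Tracking up to time $t_0$.}
Let $u$ be the normalized component of $w_0$ orthogonal to $w_\star$. Put $\overline w_t=R_tw_\star+\sqrt{1-R_t^2}\,u$, and let $\overline\rho_t$ be the law of $(A_t,\overline w_t)$. An independent copy $u'$ satisfies $\Ep u'=0$ and $\Ep[\,|\langle u,u'\rangle|\mid u]\le(d-1)^{-1/2}$. Since $H\in C^2$, it follows that
\begin{align*}
\overline\Psi[\overline\rho_t](\overline w_t)&=H(R)-AH(R^2)+O(d^{-1/2}),\\
A\,\nabla\overline\Psi[\overline\rho_t](\overline w_t)&=A\big(H'(R)-ARH'(R^2)\big)(w_\star-R\overline w_t)+O(d^{-1/2}).
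\end{align*}
By \eqref{eq:ode}, the leading terms are $\dot A$ and $d\overline w_t/dt$.

Let $e_t=\Ep|a_t-A_t|+\Ep|w_t-\overline w_t|$, so that $e_0\le Cd^{-1/2}$. On $[0,t_0]$, Gr\"onwall's inequality gives $\Ep|a_t|\le C$. Hence $\overline\Psi[\rho_t]$ is bounded in $C^2$, and $\Psi_t$ is bounded in $C^1$. Also $\|\overline\Psi[\rho_t]-\overline\Psi[\overline\rho_t]\|_{C^1}\le Ce_t$.

In Euclidean coordinates, the noise in $dw_t$ is $-T(d-1)w_t\,dt+\sqrt{2T}(I-w_tw_t^\top)\,d\widetilde W_t$, with $\widetilde W$ a Brownian motion in $\R^d$. For $Td\le1$, the total noise in both layers has mean size at most $C\sqrt{Td}$. Write the drift of $w_t$ as $(a_t-A_t)\nabla\Psi_t+A_t\nabla\Psi_t$ and subtract the equations for $(A_t,\overline w_t)$. This gives
\[
e_t\le C\int_0^te_s\,ds+C\big(\delta+d^{-1/2}+\sqrt{Td}\big),\qquad t\le t_0 .
\]
So $e_{t_0}\le C(\delta+d^{-1/2}+\sqrt{Td})$. Moreover, $f_{t_0}$ and $f_{\overline\rho_{t_0}}$ differ by at most $Ce_{t_0}$ in Gaussian $L^2$, and $\mR(f_{\overline\rho_{t_0}})=V(R_{t_0},A_{t_0})+O(d^{-1/2})$. Choose $\delta$ small and then $C_0$ large. Both claims at time $t_0$ then hold with probability at least $1-\varepsilon/2$.

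\textbf{Step 4: The long-time limit.}
Almost surely $\mL_\star=0<\mL(0)$, and Assumptions \ref{ass:neuron}--\ref{ass:rank} hold. By Theorem \ref{thm:main}, the training loss and the alignment tend to zero. By Corollary \ref{cor:bias}, $f_t$ converges uniformly to a function $f_\infty$ in the span of the $K(\cdot,x_j)$.

Work in $L^2(\mN(0,I_d))$. Let $\Pi$ be the projection onto the orthogonal complement of the affine functions, and put $\psi_w=\Pi\sigma(\langle w,\cdot\rangle)$. Since $\sigma$ is odd,
\[
\|\psi_w\|^2=\mR_{\rm lin},\qquad|\langle\psi_w,\psi_{w'}\rangle|\le\mR_{\rm lin}|\langle w,w'\rangle|^3 .
\]
Let $\Pi_n$ be the projection onto the span of the $\Pi K(\cdot,x_j)$. It has rank at most $n$ and is independent of $w_\star$. We have
\[
\mR(f_\infty)\ge\|\Pi f_\infty-\psi_{w_\star}\|^2\ge\mR_{\rm lin}-\|\Pi_n\psi_{w_\star}\|^2 .
\]
Put $\Sigma=\int\psi_w\otimes\psi_w\,d\nu(w)$. Since $\iint\langle w,w'\rangle^6\,d\nu\,d\nu\le15/d^3$,
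\[
\Ep_{w_\star}\|\Pi_n\psi_{w_\star}\|^2=\operatorname{tr}(\Pi_n\Sigma)\le\sqrt n\,\|\Sigma\|_{\rm HS}\le\mR_{\rm lin}\sqrt{15n/d^3}.
\]
For $C_0$ large, Markov's inequality gives $\|\Pi_n\psi_{w_\star}\|^2\le\varepsilon\mR_{\rm lin}$ with probability at least $1-\varepsilon/2$. \qed

\subsection{Proof of Theorem \ref{thm:deep}}

The forward and backward passes involve only the averages $\Ep[a^l\sigma(\langle w^l,z\rangle)]$ and their Jacobians in $z$. While the $\Ep|a^l|$ are bounded, the potentials are bounded in $C^3$ and depend on these averages in a Lipschitz way. The Picard argument of Appendix \ref{sec:proof_valid} therefore gives a unique solution, with positive classical densities, for as long as the $\Ep|a^l|$ stay bounded.

By the chain rule, $d\mL/dt$ is the sum over blocks of \eqref{eq:loss}, with products of $a$ and $\Psi$ read as inner products. Now repeat the proof of Proposition \ref{prop:energy} for each block. The term $2T$ in $\frac d{dt}\Ep|a|^2$, the term $\frac12\log v$, and the constant $-1$ in \eqref{eq:ibp} are each multiplied by $d$, and they combine as before. Convexity was not used there. With $\theta=1$ we obtain
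\[
-\dot\mE_t\ge\frac12\sum_{l=1}^LD_t^l .
\]
By (F3), $\Ep|a^l_t|^2\le Ct$ away from $t=0$. The solution is therefore global.

The proof of Proposition \ref{prop:reflection} uses only the symmetry of $\gamma_t$ and (F1) in the variable $a$. So it applies to each block with the same constants. For $t\ge t_1$ we have $v_t\ge1$. Put $s=\sqrt{v_tD^l_t}/T$. Proposition \ref{prop:reflection} and Pinsker's inequality give
\[
\|\rho_t^l-\gamma_t\otimes\nu\|_{\rm TV}\le\min\{2,\ s^2+\pi s+s\}\le5s .
\]
Hence $\|\rho_t^l-\gamma_t\otimes\nu\|_{\rm TV}^2/t\le50D_t^l/T$. Summing over $l$ and using $\int_{t_1}^\infty\sum_lD_t^l\,dt\le2\mE_{t_1}$ completes the proof. \qed

\end{document}
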